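\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\words}{\mathbf{2}^*}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ttp}{\mathtt{p}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\card}{\mathit{card}}
\newcommand{\indexx}{\mathit{index}}
\newcommand{\Church}{\mathit{Church}}
\newcommand{\RE}{\mathit{RE}}
\newcommand{\point}[1]{\par\smallskip\noindent{\bf #1.}\ }

\begin{document}
\title{Information Inequalities\\ for\\
Set Theoretical Representations of Integers}
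\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
Ferbus-Zanda and Grigorieff showed that the Kolmogorov complexity of an
integer depends on whether it is given as an iterator, as the cardinal of
an r.e.\ set or as the index of an r.e.\ equivalence relation. We ask
whether the linear inequalities between the complexities of a tuple and
of its subtuples, taken up to logarithmic terms, also depend on this
choice. They do. Iterators obey the inequalities of Shannon entropy,
whereas cardinals and indexes violate both submodularity and the
Loomis--Whitney inequality. Our main result is that, for cardinals and
indexes, all of Shearer's inequalities nevertheless hold up to an
absolute factor, independent of the number of variables. The best such
factor lies between $7/6$ and $25$. The same is true of the program-size
complexity of r.e.\ sets, finite or infinite. For general
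self-enumerated systems there is no absolute factor. The proof rests on a
Shearer type bound for the length of bad sequences in products of partial
orders.
\end{abstract}

\section{Introduction}\label{s:intro}

\begin{notation}
We write $[k]=\{1,\dots,k\}$. The letter $S$ ranges over non empty
subsets of $[k]$, and $x_S=(x_i)_{i\in S}$ for a $k$-tuple $x$. The set
of binary words is $\words$. Symbols $\leqct$ and $\eqct$ mean $\leq$ and
$=$ up to an additive constant, and $\log$ is in base $2$.
\end{notation}

\begin{definition}
A {\em fractional cover} of $[k]$ is a family $\lambda=(\lambda_S)_S$ of
non negative reals such that $\sum_{S\ni i}\lambda_S\geq1$ for every
$i\in[k]$.
\end{definition}

\subsection{Information inequalities and representations of $\N$, $\Z$}

Up to logarithmic terms, the usual Kolmogorov complexity $K$ satisfies
the {\em basic inequality}, or submodularity,
\begin{equation}\label{eq:basic}
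K(x,y,z)+K(z)\leq K(x,z)+K(y,z).
\end{equation}
It therefore satisfies {\em Shearer's inequality} (Chung \& Graham \&
Frankl \& Shearer, 1986 \cite{CGFS}; cf.\ \cite{MT} for fractional
weights),
\begin{equation}\label{eq:shearer}
K(x)\leq\sum_S\lambda_S\,K(x_S)
\qquad\mbox{for every fractional cover }\lambda,
\end{equation}
and in particular the {\em Loomis--Whitney inequality}
\begin{equation}\label{eq:LW}
2K(x,y,z)\leq K(x,y)+K(x,z)+K(y,z).
\end{equation}
Hammer \& Romashchenko \& Shen \& Vereshchagin, 2000 \cite{HRSV}, proved
that $K$ and Shannon entropy obey exactly the same linear inequalities.
This remains true with any oracle. There are also versions for
space-bounded complexity (G\'acs \& Romashchenko \& Shen, 2020
\cite{GRS}) and for dimensions (Shen, 2023 \cite{Shen}).

Ferbus-Zanda \& Grigorieff \cite{FG} attach a Kolmogorov complexity
$K_\F$ to every {\em self-enumerated system} $(D,\F)$, cf.\
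\S\ref{ss:recall}. Their systems $\Church$, $\card$ and $\indexx$
represent an integer by an iteration functional, by the cardinal of an
r.e.\ set and by the number of classes of an r.e.\ equivalence relation.
Systems $\Delta\card$ and $\Delta\indexx$ use differences of two such
integers. System $\RE$ represents the r.e.\ sets themselves; the
program-size complexity of these sets goes back to Chaitin, 1976
\cite{Chaitin}, and Solovay, 1977 \cite{Solovay}.

It is proved in \cite{FG} that the five representations of integers give
a strict hierarchy of complexities. That paper also defines products of
systems, as a step in the construction of $\Z$. So $K_\F$ makes sense on
tuples, and one can ask:
\begin{quote}
{\em Does a representation only change the amount of information in an
integer, or does it also change the laws which information obeys?}
\end{quote}

\begin{definition}
A linear inequality $\sum_Sc_SK(x_S)\geq0$ in $k$ variables is
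{\em valid} for $(D,\F)$ if
$$\sum_Sc_SK_\F(x_S)\geq-O(\log(2+K_\F(x)))\qquad\mbox{for all }x\in D^k.$$
We denote by $\I(\F)$ the set of valid inequalities, in any number of
variables.
\end{definition}

The complexity $K_\card$ lies between $K^{\emptyset'}$ and $K$, which
obey the same inequalities. Yet it obeys none of (\ref{eq:basic}),
(\ref{eq:shearer}), (\ref{eq:LW}). Our main result shows that the failure
of (\ref{eq:shearer}) is bounded, uniformly in $k$ and $\lambda$.

\begin{theorem}[Main result]\label{thm:A}
Let $\F$ be one of $\card$, $\indexx$, $\RE$.
\point1 For every $k$, every fractional cover $\lambda$ of $[k]$ and
every $k$-tuple $x$,
$$K_\F(x)\leq25\,\Lambda+O(\log(2+\Lambda))
\qquad\mbox{where }\Lambda=\sum_S\lambda_SK_\F(x_S).$$
The constant in the $O$ term depends on $k$, but not on $\lambda$ or $x$.
\point2 The factor $25$ cannot be replaced by any number less than $7/6$.
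Already for $k=3$, inequality (\ref{eq:LW}) is not valid for $\F$.
\point3 For every $m\geq2$ there are $x,y,z$ such that, up to
$O(\log m)$,
$$K_\F(z)=K_\F(x,z)=K_\F(y,z)=m\ ,\qquad K_\F(x,y,z)=2m.$$
\end{theorem}

Thm.\ref{thm:A} follows from Thms.\ref{thm:RE}, \ref{thm:basic},
\ref{thm:LW} via Prop.\ref{p:reduce}.

The force of point 1 is that the factor does not grow with $k$. Every
system is monotone and subadditive, and rounding $\lambda$ to a true
cover gives a factor $O(\log k)$. For general systems this cannot be
improved (Prop.\ref{p:general}). The usual proof of (\ref{eq:shearer}) is
of no help either. It bounds $K(x,y,z)-K(x,z)$ by $K(y,z)-K(z)$, and
point 3 shows that this step fails with any multiplicative factor.

Let $\I_{\rm ent}$ be the set of linear inequalities true for entropies
of finitely valued random variables. Let $\I_0$ be the set of those true
for all monotone subadditive set functions $h$ with $h(\emptyset)=0$. We
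obtain the following hierarchy of laws.

\begin{theorem}\label{thm:B}
The inequalities valid for all self-enumerated systems are exactly those
of $\I_0$. If $\F$ is one of $\card$, $\indexx$, $\RE$ then
$$\I_0\ \subsetneq\ \I(\F)\ \subsetneq\ \I_{\rm ent}
=\I(\Church)=\I(\Delta\card)=\I(\Delta\indexx).$$
\end{theorem}

\subsection{Information inequalities and bad sequences}

Point 1 of Thm.\ref{thm:A} comes from a statement of finite
combinatorics.

\begin{definition}
Let $v_1,v_2,\dots$ be a sequence in a product of $k$ partial orders,
ordered componentwise. It is {\em bad} if there are no $a<b$ with
$v_a\leq v_b$. A set $C$ of positions is an {\em $S$-chain} if
$(v_a)_S\leq(v_b)_S$ for all $a<b$ in $C$.
\end{definition}

\begin{theorem}\label{thm:C}
Let $v_1,\dots,v_L$ be a bad sequence in a product of $k$ partial orders
and let $\lambda$ be a fractional cover of $[k]$. If, for each $S$, the
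set $[L]$ can be partitioned into $N_S$ many $S$-chains, then
$$L\leq\Big(\prod_SN_S^{\lambda_S}\Big)^{12}.$$
\end{theorem}

When each order is equality, a bad sequence is a list of distinct tuples.
The bound then holds with exponent $1$, by the combinatorial form of
Shearer's inequality. In general the exponent has to be at least $7/6$
(cf.\ the proof of Thm.\ref{thm:LW}).

The closest combinatorial work we know concerns $s$-increasing sequences
and color-avoiding paths in tournaments (Loh, 2015 \cite{Loh}; Gowers \&
Long, 2016 \cite{GL}; Fox \& Sudakov \& Wigderson, 2025 \cite{FSW}). The
paths sought there impose a condition on consecutive terms only. Here, by
Dilworth's theorem, the least $N_S$ is the length of a longest
subsequence with bad $S$-projection, which is a condition on all pairs of
terms.

\subsection{Road map of the paper}

\S\ref{s:tuples} recalls what we need from \cite{FG} and treats the two
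ends of the hierarchy in Thm.\ref{thm:B}.
\\
\S\ref{s:bad} proves Thm.\ref{thm:C}. It uses no computability.
\\
\S\ref{s:RE} derives the upper bound for r.e.\ sets.
\\
\S\ref{s:fail} builds the counterexamples and completes the proof of
Thm.\ref{thm:B}.

\section{Self-enumerated systems and tuples}\label{s:tuples}

\subsection{Kolmogorov complexities of tuples}\label{ss:recall}

A self-enumerated system $(D,\F)$ is a family $\F$ of partial functions
$\words\to D$ with the following properties (\cite{FG}, Def.2.1). Their
ranges cover $D$. The family is closed under composition on the right
with total recursive functions. Finally, there are $U\in\F$ and a total
recursive $c$ such that every member of $\F$ is
$\ttp\mapsto U(c(\mathtt e,\ttp))$ for some word $\mathtt e$.

Among the functions $x\mapsto\min\{|\ttp|:F(\ttp)=x\}$, for $F\in\F$,
there is a least one up to a constant. This is $K_\F$. We use the
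following results of \cite{FG}.
\begin{enumerate}
\item[i.] (Lemma 3.1) If $\varphi:D\to E$ is partial and surjective then
$(E,\varphi\circ\F)$ is a system, and its complexity is
$x\mapsto\min\{K_\F(y):\varphi(y)=x\}$.
\item[ii.] (Thm.3.2) The maps $\ttp\mapsto(F_1(\ttp),\dots,F_k(\ttp))$,
with $F_i\in\F$, form a system $\F^k$ with domain $D^k$. We still denote
its complexity by $K_\F$.
\item[iii.] (Thms.5.7, 8.5) For an oracle $A$, the uniformly $A$-r.e.\
families $\ttp\mapsto W_\ttp\subseteq\N$ form a system $\RE^A$. Taking
cardinals of the finite $W_\ttp$ gives a system $\card^A$. It consists of
the partial functions $\ttp\mapsto\max_tf(\ttp,t)$ with $f$ total
$A$-recursive and $\N$-valued.
\item[iv.] (Thm.9.5) $\{f+1:f\in\card^{\emptyset'}\}\subseteq\indexx
\subseteq\card^{\emptyset'}$. Also, $\indexx$ contains the constant $0$,
which is the index of the empty relation.
\item[v.] (Thms.8.6, 9.7, 10.24) $\Delta\card$ and $\Delta\indexx$
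consist of the partial $\emptyset'$-recursive and the partial
$\emptyset''$-recursive functions $\words\to\Z$. System $\Church$
consists of the restrictions of partial recursive functions to $\Pi^0_2$
sets.
\end{enumerate}

\begin{notation}\label{not:W}
We write $K^A_\RE$, $K^A_\card$ for the complexities of $\RE^A$,
$\card^A$, and omit $A$ when it is empty. For each $S$ we fix an optimal
uniformly $A$-r.e.\ family $W^S_\ttp=(W^S_{\ttp,i})_{i\in S}$. We can then
take
\begin{align*}
K^A_\RE(X_S)&=\min\{|\ttp|:W^S_{\ttp,i}=X_i\mbox{ for all }i\in S\},\\
K^A_\card(x_S)&=\min\{|\ttp|:\card(W^S_{\ttp,i})=x_i
\mbox{ for all }i\in S\}.
\end{align*}
The finite part of a set $W$ enumerated in $t$ steps is $W[t]$.
\end{notation}

The next proposition reduces Thm.\ref{thm:A} to an upper bound for
$K^A_\RE$ and counterexamples for $K^A_\card$.

\begin{proposition}\label{p:reduce}
For each $k$, the following hold on $k$-tuples.
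\point1 $K^A_\card(x)\eqct K^A_\RE(\{n:n<x_1\},\dots,\{n:n<x_k\})$.
\point2 $K_\indexx\eqct K^{\emptyset'}_\card$.
\point3 $K^{A'}\leqct K^A_\card\leqct K$.
\point4 $K_\Church\eqct K$, \ $K_{\Delta\card}\eqct K^{\emptyset'}$, \
$K_{\Delta\indexx}\eqct K^{\emptyset''}$.
\end{proposition}

\begin{proof}
1. From an enumeration of $W$ one enumerates $\{n:n<\card(W)\}$, which
has the same cardinal.

2. The second inclusion in iv gives one inequality. For the other, let
$(f_1,\dots,f_k)$ be optimal for $(\card^{\emptyset'})^k$. Given
$T\subseteq[k]$, replace $f_i$ by $0$ if $i\in T$ and by $\max(f_i,1)$
otherwise. By iv, these $2^k$ maps are in $\indexx^k$. A program for $x$
remains one for the map associated to $T=\{i:x_i=0\}$.

3. By iii, functions in $\card^A$ are partial $A'$-recursive, and every
partial recursive function has an extension in $\card^A$.

4. This is immediate from v.
\end{proof}

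\subsection{Comparison with Shannon entropy}

\begin{proposition}\label{p:ent}
$\I(\Church)=\I(\Delta\card)=\I(\Delta\indexx)=\I_{\rm ent}$. If $\F$ is
one of $\card$, $\indexx$, $\RE$ then $\I(\F)\subseteq\I_{\rm ent}$.
\end{proposition}

\begin{proof}
The equalities follow from point 4 of Prop.\ref{p:reduce} and the
relativized theorem of \cite{HRSV}. For the inclusions, by points 1 and 2
it suffices to treat $\card^A$, and we argue as in \cite{HRSV}. Take $n$
independent samples of a finitely valued random tuple $\xi$ and let $x_i$
code the $n$ values of $\xi_i$. The expectations of $K(x_S)$ and of
$K^{A'}(x_S)$ are both $n$ times the entropy of $\xi_S$ in bits, up to
$O(\log n)$. By point 3, so is that of $K^A_\card(x_S)$. Take
expectations in a valid inequality, divide by $n$ and let $n\to\infty$.
\end{proof}

\subsection{Inequalities common to all systems}

\begin{proposition}\label{p:general}
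\mbox{}
\point1 $\I_0\subseteq\I(\F)$ for every self-enumerated system.
\point2 There is a system $(\N,\mathcal G)$ with $\I(\mathcal G)=\I_0$.
\point3 For $k=2^d-1$ there is a fractional cover $\lambda$ such that
$K(x)\leq c\sum_S\lambda_SK(x_S)$ belongs to $\I_0$ only if $c>d/2$.
\end{proposition}

\begin{proof}
1. One can drop components of a function in $\F^k$. One can also code two
programs in one word with logarithmic overhead and total recursive
decoding. So $K_\F$ is monotone and subadditive up to logarithmic terms.
By Farkas' lemma, every member of $\I_0$ is a non negative combination of
such inequalities.

2. Consider all triples $(k,h,n)$ where $n\in\N$ and $h$ is an integer
valued monotone subadditive function on subsets of $[k]$ with
$h(\emptyset)=0$. For each triple choose words $r_S$ of length $nh(S)$
whose concatenation is incompressible. Let $x_i$ be the integer code of
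$(k,h,n,i)$. Define a partial surjection $\varphi:\words\to\N$ as
follows. The preimages of $x_i$ are the codes of the tuples
$(k,h,n,i,S,r_S)$ with $i\in S$. Every other integer gets one preimage,
distinct from all those. Let $\mathcal G$ consist of the $\varphi\circ f$
with $f:\words\to\words$ partial recursive.

By i of \S\ref{ss:recall}, $K_{\mathcal G}(x_T)$ is the least usual
complexity of a tuple of preimages of the $x_i$, $i\in T$. Using $r_T$
alone, it is at most $nh(T)+O(\log n)$. Conversely, any such tuple
displays the words $r_S$ for a family of sets $S$ covering $T$. Their
total length is at least $nh(T)$, so incompressibility gives
$K_{\mathcal G}(x_T)\geq nh(T)-O(\log n)$. Hence every inequality valid
for $\mathcal G$ holds for $h$. The integer valued $h$ generate the cone
of all monotone subadditive functions, since this cone is rational.

3. We use the classical integrality gap for set cover (cf.\
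\cite{Vaz}, Ch.13). Identify $[k]$ with $\mathbb F_2^d\setminus\{0\}$.
For $u\neq0$ give weight $2^{1-d}$ to $S_u=\{v:u\cdot v=1\}$. This is a
fractional cover of total weight less than $2$. Let $h(T)$ be the least
number of sets $S_u$ which cover $T$. Then $h$ is monotone and
subadditive, $h(S_u)=1$ and $h([k])=d$.
\end{proof}

\section{Bad sequences in products of partial orders}\label{s:bad}

This section proves Thm.\ref{thm:C}. Fix the partitions into $S$-chains
and call their members {\em $S$-classes}. Towards a contradiction,
suppose that $L>\prod_SN_S^{12\lambda_S}$.

The idea is as follows. We first weight the positions so that every small
set of positions meets classes of much larger total weight. Moving
forward in an $S$-class, for any $S\ni i$, can only increase coordinate
$i$. So the set of positions which dominate a given one in coordinate $i$
should grow quickly. We find an early position for which this set has
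weight at least an absolute constant, for all $i$ at once. Symmetrically
we find a late position, and we show that it dominates the early one. No
union bound over $i$ or $S$ may be used, since $k$ is arbitrary.

\subsection{An extremal distribution}

In this section, entropy $H$ and Kullback--Leibler divergence $D$ use
natural logarithms. If $\nu$ is a probability on $[L]$, let $\nu_S$ be
the induced probability on $S$-classes, and set
$$\Phi(\nu)=\tfrac1{12}H(\nu)-\sum_S\lambda_SH(\nu_S).$$
Let $\mu$ maximize $\Phi$. Our hypothesis makes $\Phi$ positive on the
uniform distribution, so $\mu$ is not a point mass. We delete the
positions of $\mu$-measure zero. The sequence remains bad and the classes
remain chains.

Now $\mu$ is an interior maximum, so the derivative $d\Phi_\mu(\nu-\mu)$
vanishes for every probability $\nu$. We have
$H(\nu)-H(\mu)=dH_\mu(\nu-\mu)-D(\nu\|\mu)$, and likewise for each
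$\nu_S$. Thus $\Phi(\nu)\leq\Phi(\mu)$ reads
\begin{equation}\label{eq:BL}
\sum_S\lambda_SD(\nu_S\|\mu_S)\leq\tfrac1{12}D(\nu\|\mu).
\end{equation}
(This is an inequality of Brascamp--Lieb type, in the entropic form of
Carlen \& Cordero-Erausquin, 2009 \cite{CC}.)

\begin{notation}
Cut $[0,1)$ into consecutive intervals $I_1,I_2,\dots$ of lengths
$\mu(1),\mu(2),\dots$, and set $v(t)=v_a$ for $t\in I_a$. We identify each
class with the union of its intervals. Thus, if $s\leq t$ are in the same
$S$-class and $i\in S$, then $v(s)_i\leq v(t)_i$.

Lebesgue measure is denoted $|V|$; all sets below are Borel. If $|V|>0$,
let $\nu^V(a)=|V\cap I_a|/|V|$ and $D_S(V)=D(\nu^V_S\|\mu_S)$.
\end{notation}

Since $\nu^V\leq\mu/|V|$, inequality (\ref{eq:BL}) yields
\begin{equation}\label{eq:V}
\sum_S\lambda_SD_S(V)\leq\tfrac1{12}\ln\frac1{|V|}.
\end{equation}
We mostly use (\ref{eq:V}) through the next lemma. Let
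$\psi(p,q)=p\ln(p/q)-p+q$, with $\psi(0,q)=q$.

\begin{lemma}\label{l:psi}
Let $|V|>0$. For each $S$ let $B_S$ be a union of $S$-classes and let
$0\leq\alpha_S\leq\lambda_S$. Set
$$P=\sum_S\alpha_S\frac{|B_S\cap V|}{|V|}\ ,\qquad Q=\sum_S\alpha_S|B_S|.$$
Then $\psi(P,Q)\leq\frac1{12}\ln(1/|V|)$.
\end{lemma}

\begin{proof}
The function $\psi$ is non negative, convex and homogeneous of degree
$1$, hence subadditive. Also, $D_S(V)$ is the sum of
$\psi(|C\cap V|/|V|,|C|)$ over the $S$-classes $C$. Keeping only the
classes $C\subseteq B_S$, we get $\psi(P,Q)\leq\sum_S\alpha_SD_S(V)$.
Apply (\ref{eq:V}).
\end{proof}

\begin{lemma}\label{l:atom}
Every interval $I_a$ has length less than $0.7$.
\end{lemma}

\begin{proof}
Otherwise the complement $V$ of $I_a$ has measure $\eta$ with
$0<\eta\leq0.3$. Apply Lemma \ref{l:psi} with $\alpha=\lambda$, letting
$B_S$ be the complement of the $S$-class of $a$. Since $B_S\subseteq V$,
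we have $Q=\eta P$. If $b\neq a$, badness gives an $i$ such that $a,b$
are in different $S$-classes for all $S\ni i$. Hence $P\geq1$. As
$\ln(1/\eta)>1.2$, we get
$$\psi(P,Q)=P\big(\ln(1/\eta)-1+\eta\big)\geq\ln(1/\eta)-1
>\tfrac1{12}\ln(1/\eta),$$
a contradiction.
\end{proof}

\subsection{Removing points near the ends of their classes}

Let $\varepsilon_j=2^{-6-4j}$. We define sets
$G_0\supseteq G_1\supseteq\cdots$, starting from $G_0=[0,1/2)$. The
definition does not refer to any particular coordinate.

\begin{definition}
A point $t\in G_j$ with $S$-class $C$ is {\em $(S,j)$-terminal} if
$$|G_j\cap C\cap(t,1)|<\varepsilon_j|C|.$$
Let $Z_j$ be the set of $t\in G_j$ such that
$\sum\{\lambda_S:t\mbox{ is $(S,j)$-terminal}\}>1/2$. Set
$G_{j+1}=G_j\setminus Z_j$ and $G=\bigcap_jG_j$.
\end{definition}

The $(S,j)$-terminal points of a class $C$ form a final segment of
$G_j\cap C$, of measure at most $\varepsilon_j|C|$. Summing this over all
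$S$ would bring in $\sum_S\lambda_S$, which may be large. The next proof
avoids that.

\begin{lemma}\label{l:peel}
$|Z_j|\leq8(j+1)\varepsilon_j$ for all $j$. Hence $|G|>0.35$.
\end{lemma}

\begin{proof}
Write $\zeta=|Z_j|$ and $\varepsilon=\varepsilon_j$. We may suppose
$\zeta>8\varepsilon$. Split $Z_j$ into a left part $Z^-$ and a right part
$Z^+$, each of measure $\zeta/2$. Let $B_S$ be the union of the
$S$-classes which contain an $(S,j)$-terminal point of $Z^-$. We apply
Lemma \ref{l:psi} with $V=Z^+$ and $\alpha=\lambda$.

Integrating over $Z^-$ the condition which defines $Z_j$, we get
$$\frac\zeta4
\leq\sum_S\lambda_S\,|\{t\in Z^-:t\mbox{ is $(S,j)$-terminal}\}|
\leq\sum_S\lambda_S\,\varepsilon|B_S|=\varepsilon Q.$$
The set $Z^+$ is included in $G_j$ and lies to the right of $Z^-$. So
$|C\cap Z^+|<\varepsilon|C|$ for every $S$-class $C\subseteq B_S$, and
therefore $P\leq(2\varepsilon/\zeta)Q\leq Q/4$. Since $\psi(\cdot,1)$
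decreases on $[0,1]$ and $\psi(1/4,1)=(3-\ln4)/4>0.4$,
$$\frac\zeta{10\varepsilon}\leq0.4\,Q\leq\psi(P,Q)
\leq\frac1{12}\ln\frac2\zeta\leq\frac1{12}\ln\frac1{4\varepsilon}
=\frac{(j+1)\ln2}3.$$
This gives $\zeta\leq8(j+1)\varepsilon$. Finally,
$\sum_j8(j+1)\varepsilon_j=32/225<0.15$.
\end{proof}

\subsection{Expansion in every coordinate}

\begin{lemma}\label{l:expand}
For every $t\in G$ and every $i\in[k]$, the set
$$R=\{s\in[0,1/2):v(t)_i\leq v(s)_i\}$$
has measure greater than $2^{-12}$.
\end{lemma}

\begin{proof}
Let $V_j=R\cap G_j$. Set $\alpha_S=\lambda_S/\sum_{T\ni i}\lambda_T$ if
$i\in S$ and $\alpha_S=0$ otherwise. Then $\alpha_S\leq\lambda_S$ and
$\sum_S\alpha_S=1$. For $s\in G_{j+1}$, the sets $S\ni i$ such that $s$
is {\em not} $(S,j)$-terminal have total $\alpha$-weight at least $1/2$.

Fix $j$. For $S\ni i$, let $B_S$ be the union of the $S$-classes $C$
which contain a point $s\in V_{j+1}$ that is not $(S,j)$-terminal. By
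transitivity of the $i$-th order, all points of $G_j\cap C$ to the right
of such an $s$ are in $V_j$. Hence
\begin{equation}\label{eq:grow}
|V_j|\geq\varepsilon_j|B_S|\qquad\mbox{for all }S\ni i.
\end{equation}
Since $t\in V_{j+1}$, some $B_S$ is non empty. So, for every $j$,
\begin{equation}\label{eq:start}
|V_j|\geq\varepsilon_j\min_a\mu(a)>0.
\end{equation}

Apply Lemma \ref{l:psi} to $V=V_{j+1}$ and these $\alpha_S,B_S$. We have
$P\geq1/2$. If $Q<1/(2e)$ then
$$\frac12\ln\frac1{2eQ}\leq P\ln\frac P{eQ}\leq\psi(P,Q)
\leq\frac1{12}\ln\frac1{|V_{j+1}|}.$$
So $Q\geq|V_{j+1}|^{1/6}/(2e)$, and this is also true if $Q\geq1/(2e)$.
Averaging (\ref{eq:grow}) with the weights $\alpha_S$ and using $2e<8$,
we obtain
$$|V_j|\geq\varepsilon_jQ\geq2^{-9-4j}\,|V_{j+1}|^{1/6}.$$
Thus $b_j=\log(1/|V_j|)$ satisfies $b_j\leq9+4j+b_{j+1}/6$. By
(\ref{eq:start}), $6^{-j}b_j$ tends to $0$. Therefore
$$b_0\leq\sum_{j\geq0}(9+4j)6^{-j}=\frac{54}5+\frac{24}{25}<12.$$
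Since $V_0=R$, the lemma is proved.
\end{proof}

\begin{proof}[Proof of Thm.\ref{thm:C}]
Reverse the sequence and all $k$ orders. The result is a bad sequence
with the same classes and the same $\mu$. So Lemmas \ref{l:peel} and
\ref{l:expand} also give a set $G'\subseteq[1/2,1)$ with $|G'|>0.35$ such
that, for all $t'\in G'$ and $i\in[k]$, the set
$$R'=\{s\in[1/2,1):v(s)_i\leq v(t')_i\}$$
has measure greater than $2^{-12}$.

By Lemma \ref{l:atom}, $G\cup G'$ is not included in a single interval
$I_a$. So we can choose $t\in G\cap I_a$ and $t'\in G'\cap I_b$ with
$a<b$. By badness there is an $i$ such that $v(t)_i\not\leq v(t')_i$.
Consider the sets $R,R'$ associated to $t,t',i$.

Let $S\ni i$. By transitivity, no $S$-class meets both $R$ and $R'$. If
$\beta$ is the total measure of the $S$-classes which meet $R$, then
$$D_S(R)+D_S(R')\geq\ln\frac1\beta+\ln\frac1{1-\beta}\geq\ln4.$$
Sum over $S\ni i$ with weights $\lambda_S$ and apply (\ref{eq:V}) to $R$
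and $R'$:
$$\ln4\leq\frac1{12}\Big(\ln\frac1{|R|}+\ln\frac1{|R'|}\Big)
<\frac{24\ln2}{12}=\ln4.$$
This contradiction proves the theorem.
\end{proof}

\section{Shearer's inequality for r.e.\ sets}\label{s:RE}

Two obstacles separate Thm.\ref{thm:C} from a bound on complexity. A
program has to build chains without knowing the future of the sequence.
Also, two enumerations of the same infinite set need not agree at any
finite step. We deal with them in turn.

\subsection{On-line chain partitions}

We recall a theorem of Felsner, 1997 \cite{Felsner}, with the short proof
of Agarwal \& Garg \cite{AG}.

\begin{lemma}[Felsner]\label{l:online}
There is an algorithm which reads a finite or infinite sequence in a
decidable partial order and distributes its terms, as they arrive, among
non decreasing subsequences. If all bad subsequences have length at most
$w\in\N$, it uses at most $w(w+1)/2$ subsequences.
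\end{lemma}

\begin{proof}
Call the subsequences chains. They are kept in groups $F_1,F_2,\dots$,
initially empty. Group $F_j$ has at most $j$ chains, and their last
terms, in order of arrival, form a bad sequence.

When $v$ arrives, take the least $j$ such that $F_j$ has a chain with
last term $\leq v$ or has fewer than $j$ chains. Append $v$ to such a
chain if there is one. Otherwise start a new chain in $F_j$ with $v$. Let
$C$ be the chain which received $v$. If $j>1$, replace $(F_{j-1},F_j)$ by
$(F_j\setminus\{C\},F_{j-1}\cup\{C\})$. By minimality of $j$, no last term
of the old $F_{j-1}$ is $\leq v$, so the invariant is preserved.

If ever $j>w$, the $w$ last terms in $F_w$ followed by $v$ would be a bad
sequence of length $w+1$. So only $F_1,\dots,F_w$ are used.
\end{proof}

\subsection{Synchronizing enumerations}

The next lemma uses the familiar device of giving a count as advice.

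\begin{lemma}\label{l:sync}
Let $(W_q)_{q\in J}$ be a finite family of $A$-r.e.\ sets, among which
exactly $d$ are distinct. From their indexes and $d$ one can compute,
with oracle $A$, finite sets $V^r_q$ ($r\in\N$, $q\in J$) such that
\begin{enumerate}
\item[a.] $V^r_q\subseteq V^{r+1}_q$ and $\bigcup_rV^r_q=W_q$,
\item[b.] for all large $r$, if $W_q=W_{q'}$ then $V^r_q=V^r_{q'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $t_0=0$. Given $t_r$, search for $t_{r+1}>t_r$ and a partition of $J$
into at most $d$ blocks such that $W_q[t_r]\subseteq W_{q'}[t_{r+1}]$
whenever $q,q'$ are in the same block. The search succeeds, since the
partition by equality of the $W_q$ eventually qualifies. Let $V^r_q$ be
the union of the $W_{q'}[t_r]$ for $q'$ in the block of $q$. Then
$W_q[t_r]\subseteq V^r_q\subseteq W_q[t_{r+1}]$, which gives a.

For large $r$, whenever $W_q\neq W_{q'}$, an element of their symmetric
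difference has been enumerated by step $t_r$. So $q,q'$ are in different
blocks. As there are at most $d$ blocks, the partition found is the
partition by equality. This gives b.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{thm:RE}
Let $A\subseteq\N$ and $k\geq1$. For every fractional cover $\lambda$ of
$[k]$ and every $k$-tuple $X$ of $A$-r.e.\ sets,
$$K^A_\RE(X)\leq25\,\Lambda+O(\log(2+\Lambda))
\qquad\mbox{where }\Lambda=\sum_S\lambda_SK^A_\RE(X_S).$$
The constant in the $O$ term does not depend on $\lambda$ or $X$.
\end{theorem}

\begin{proof}
Let $n_S=K^A_\RE(X_S)$.

\medskip\noindent
A. {\em Discarding long programs.}
Let $\cS=\{S:n_S\leq\Lambda\}$ and $\delta=\sum_{S\notin\cS}\lambda_S$.
If $\delta>0$ then
$\delta\Lambda<\sum_{S\notin\cS}\lambda_Sn_S\leq\Lambda$. So $\delta<1$
in all cases. The weights $\lambda'_S=\lambda_S/(1-\delta)$, for
$S\in\cS$, form a fractional cover, and
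$$\sum_{S\in\cS}\lambda'_Sn_S\leq\frac{\Lambda-\delta\Lambda}{1-\delta}
=\Lambda.$$

\noindent
B. {\em A sequence of candidates.}
Apply Lemma \ref{l:sync} to all the sets $W^S_{\ttp,i}$ with $S\in\cS$,
$|\ttp|=n_S$, $i\in S$ (cf.\ Notation \ref{not:W}). The number $d$ of
distinct sets is at most $k2^k2^\Lambda$. Denote the approximations by
$V^r_{S,\ttp,i}$.

A $k$-tuple $Y$ of finite sets is a {\em candidate of round $r$} if, for
each $S\in\cS$, there is a word $\ttp$ of length $n_S$ such that
$Y_i=V^r_{S,\ttp,i}$ for all $i\in S$. The first such $\ttp$ is the
{\em $S$-label} of the candidate. Since $\cS$ covers $[k]$, each round
has finitely many candidates. List those of round $0$, then those of
round $1$, and so on. We compare candidates by componentwise inclusion.

By condition a, the terms with a given $S$-label form an $S$-chain. There
are $2^{n_S}$ labels. So Thm.\ref{thm:C}, applied with $\lambda'$, bounds
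the length of every bad subsequence by $2^{12\Lambda}$. The algorithm of
Lemma \ref{l:online} therefore distributes the list among at most
$2^{24\Lambda}$ chains. Number them in order of creation.

\medskip\noindent
C. {\em One chain has union $X$.}
For $S\in\cS$, let $\ttp_S$ be a program of length $n_S$ for $X_S$. By
condition b, for large $r$ the set $Y^r_i=V^r_{S,\ttp_S,i}$ does not
depend on the choice of $S\in\cS$ containing $i$. So $Y^r$ is a candidate
of round $r$. The $Y^r$ are non decreasing with union $X$. Some chain
receives $Y^r$ for infinitely many $r$. Each of its terms is then
included in some $Y^r$, so its componentwise union is exactly $X$.

\medskip\noindent
D. {\em Length of the description.}
The union of a chain is $A$-r.e.\ uniformly in the following data: $\cS$,
the numbers $(n_S)_{S\in\cS}$, the count $d$ and the number of the chain.
(On incorrect data the construction may stall, but it still enumerates
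some tuple of sets.) The count takes $\Lambda+O(1)$ bits and the chain
number takes $24\Lambda+O(1)$ bits. The other data and the delimiters
take $O(\log(2+\Lambda))$ bits.
\end{proof}

\begin{remark}
Identifying functions with their graphs, Thm.\ref{thm:RE} also bounds the
program-size complexity of tuples of partial recursive functions.
\end{remark}

\section{Inequalities which fail for cardinals}\label{s:fail}

\subsection{From finite sequences to tuples of cardinals}

\begin{lemma}\label{l:realize}
Let $A\subseteq\N$ and let $(\sigma_m)_{m\geq2}$ be a recursive family of
non empty finite sequences in $\N^k$. Let $L$ be the length of
$\sigma_m$, let $\ell_S$ be the largest size of an $S$-chain in it, and
let $N_S$ be the least number of $S$-chains which partition it. Then
$\sigma_m$ has a term $x$ such that, for all $S$,
$$\log(L/\ell_S)-k-1\ \leq\ K^A_\card(x_S)\ \leq\ \log N_S+O(\log m).$$
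\end{lemma}

\begin{proof}
Write $\sigma_m=(v_1,\dots,v_L)$. Call a pair $(S,\ttp)$ {\em short} if
$|\ttp|<\log(L/\ell_S)-k-1$. For each $S$ there are fewer than
$L/(2^k\ell_S)$ short pairs.

We move a pointer $a$, starting at $1$. At step $t$, if some short pair
satisfies
$$(\card(W^S_{\ttp,i}[t]))_{i\in S}=(v_a)_S,$$
we charge position $a$ to the first such pair and increase $a$ by $1$.
Since cardinals do not decrease with $t$, the positions charged to
$(S,\ttp)$ form an $S$-chain. So there are fewer than $L$ moves, and the
pointer settles on some $a\leq L$. Let $x=v_a$. A short pair describing
$x_S$ would cause one more move. This proves the lower bounds.

For the upper bound, compute from $m$ the first partition of $\sigma_m$
into $N_S$ many $S$-chains. Given $m$ and the number of a chain, simulate
the pointer with oracle $A$. Whenever it is at a position $b$ of this
chain, enumerate $\{n:n<(v_b)_i\}$ into the $i$-th set, for each
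$i\in S$. For the chain which contains the final position, the resulting
cardinals are $x_S$.
\end{proof}

\subsection{The basic inequality}

\begin{theorem}\label{thm:basic}
Let $A\subseteq\N$. For every $m\geq2$ there are $x,y,z\in\N$ such that,
up to $O(\log m)$,
$$K^A_\card(z)=K^A_\card(x,z)=K^A_\card(y,z)=m\ ,\qquad
K^A_\card(x,y,z)=2m.$$
\end{theorem}

\begin{proof}
Let $N=2^m$. List the $N^2$ pairs $(x,y)$ with $0\leq x,y<N$ by
decreasing sum, and by decreasing $x$ when sums are equal. Complete each
pair with
$$z=(2N-x-y)N+x.$$
This sequence is bad, already in its first two coordinates. The value $z$
decreases while the sum is constant, and a smaller sum always gives a
larger $z$. So a chain for $z$ alone has fewer than $2N$ terms. Also, the
terms with a given $x$ form a chain for $(x,z)$, and those with a given
$y$ form a chain for $(y,z)$. Lemma \ref{l:realize} gives a triple such
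that $K^A_\card(x,y,z)=2m+O(\log m)$ and
$$K^A_\card(z)\geq m-O(1)\ ,\qquad
K^A_\card(x,z),\ K^A_\card(y,z)\leq m+O(\log m).$$
Monotonicity gives the remaining bounds.
\end{proof}

\subsection{The Loomis--Whitney and Shearer inequalities}

We amplify small weighted examples by lexicographic powers. Gowers \&
Long \cite{GL} use this method to beat the exponent $3/2$ for
$2$-comparable sets of triples, and our five term example is in the
spirit of theirs. Entropies are now in bits.

\begin{lemma}\label{l:power}
Let $v_1,\dots,v_L$ be a bad sequence in $\{0,1\}^k$ and let $\mu$ be a
rational probability on $[L]$. Let $c_S\geq0$. For each $S$ with $c_S>0$,
fix a partition of $[L]$ into $S$-chains, and let $\mu_S$ be the induced
probability on its classes. If $K(x)\leq\sum_Sc_SK(x_S)$ is valid for
$\card^A$ then
$$H(\mu)\leq\sum_Sc_SH(\mu_S).$$
\end{lemma}

\begin{proof}
Set $u_{a,i}=L\cdot(v_a)_i+a-1$. For $a<b$ we have $u_{a,i}<u_{b,i}$ if
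$(v_a)_i\leq(v_b)_i$, and $u_{a,i}>u_{b,i}$ otherwise.

Let $n$ be a multiple of the denominators of $\mu$. List in lexicographic
order the words $a_1\dots a_n$ over $[L]$ whose letter frequencies are
exactly $\mu$. There are $2^{nH(\mu)-O(\log n)}$ of them. Replace each
word by the tuple whose $i$-th coordinate has digits
$u_{a_1,i},\dots,u_{a_n,i}$ in base $2L$, most significant first.

In every coordinate, the comparison of two tuples is decided at the first
place where the two words differ. So the new sequence is bad. For the
same reason, words with the same sequence of $S$-classes form an
$S$-chain. There are at most $2^{nH(\mu_S)}$ such sequences of classes.
Lemma \ref{l:realize} gives $x$, of complexity $O(n)$, such that
$$K^A_\card(x)\geq nH(\mu)-O(\log n)\ ,\qquad
K^A_\card(x_S)\leq nH(\mu_S)+O(\log n)$$
whenever $c_S>0$. Let $n\to\infty$.
\end{proof}

\begin{theorem}\label{thm:LW}
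Let $A\subseteq\N$.
\point1 Inequality (\ref{eq:LW}) is not valid for $\card^A$.
\point2 There is a fractional cover $\lambda$ of $[64]$ such that, for
$0\leq c<7/6$, the inequality $K(x)\leq c\sum_S\lambda_SK(x_S)$ is not
valid for $\card^A$.
\end{theorem}

\begin{proof}
1. The sequence $110,\ 101,\ 001,\ 010,\ 100$ is bad. Give its positions
the weights $\mu=\frac19(1,2,3,2,1)$ and use the following partitions.
$$\begin{array}{c|c|c}
S&\mbox{$S$-chains}&9\mu_S\\\hline
\{1,2\}&\{1\},\ \{2,5\},\ \{3,4\}&1,\ 3,\ 5\\
\{1,3\}&\{1,2\},\ \{3\},\ \{4,5\}&3,\ 3,\ 3\\
\{2,3\}&\{1,4\},\ \{2,3\},\ \{5\}&3,\ 5,\ 1
\end{array}$$
Then $9H(\mu)=\log(3^{15}/2^4)$. The three values of $9H(\mu_S)$ are
$\log(3^{15}/5^5)$, $\log3^9$ and $\log(3^{15}/5^5)$. Hence
$$9\Big(2H(\mu)-\sum_{|S|=2}H(\mu_S)\Big)
=\log\frac{5^{10}}{2^8\,3^9}=\log\frac{9765625}{5038848}>0,$$
and Lemma \ref{l:power} applies.

2. Identify $[64]$ with the cells $(u,v)$ of the square $(\Z/8\Z)^2$, and
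identify $\{0,1\}$-tuples with sets of cells. List the $8$ rows, then the
complements of the $8$ columns. No term is included in a later one, so
this sequence is bad.

For $s\in\Z/8\Z$ let $S_s=\{(u,v):v-u\neq s\}$. Each cell is in $7$ of
these sets, so the weights $1/7$ form a fractional cover. Row $u$ and
column $u+s$ meet only outside $S_s$. So row $u$ and the complement of
column $u+s$ form an $S_s$-chain. As $u$ varies, these $8$ chains
partition the sequence. With $\mu$ uniform, Lemma \ref{l:power} shows that
validity requires $4\leq c\cdot\frac87\cdot3$, i.e.\ $c\geq7/6$.
\end{proof}

\begin{proof}[Proof of Thm.\ref{thm:B}]
Props.\ref{p:ent} and \ref{p:general} give everything except the
strictness of the two inclusions. Point 1 of Thm.\ref{thm:A}, applied to
the cover of Prop.\ref{p:general} with $d=50$, gives an inequality in
$\I(\F)\setminus\I_0$. Points 2 and 3 show that (\ref{eq:LW}) and
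(\ref{eq:basic}) are in $\I_{\rm ent}\setminus\I(\F)$.
\end{proof}

\section{Conclusion}

Along the hierarchy $\Church$, $\card$, $\Delta\card$, $\indexx$,
$\Delta\indexx$ of \cite{FG}, complexities decrease but the laws of
information alternate. The inequalities of Shannon entropy hold at the
first, third and fifth levels. At the other two, submodularity is lost
and Shearer's inequality holds only up to an absolute factor.

We have not obtained a full description of $\I(\card)$, and two specific
questions remain open. The first is the exact value of the best factor in
Thm.\ref{thm:A}, between $7/6$ and $25$. The second concerns three
variables, where subadditivity gives more than our upper bound. Let
$\theta$ be the infimum of the $c$ such that
$$K(x,y,z)\leq c\,\big(K(x,y)+K(x,z)+K(y,z)\big)$$
is valid for $\card$. Subadditivity gives $\theta\leq2/3$, and the proof
of Thm.\ref{thm:LW} gives $\theta>1/2$. We do not know whether
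$\theta<2/3$.

\begin{thebibliography}{99}
\bibitem{AG}
A. Agarwal \& V. K. Garg. Efficient dependency tracking for relevant
events in concurrent systems. {\em Distributed Computing} 19:163--183,
2007.
\bibitem{CC}
E. Carlen \& D. Cordero-Erausquin. Subadditivity of the entropy and its
relation to Brascamp--Lieb type inequalities. {\em Geom. Funct. Anal.}
19:373--405, 2009.
\bibitem{Chaitin}
G. Chaitin. Algorithmic entropy of sets. {\em Comput. Math. Appl.}
2:233--245, 1976.
\bibitem{CGFS}
F. Chung, R. Graham, P. Frankl \& J. Shearer. Some intersection theorems
for ordered sets and graphs. {\em J. Combin. Theory Ser. A} 43:23--37,
1986.
\bibitem{Felsner}
S. Felsner. On-line chain partitions of orders. {\em Theoret. Comput.
Sci.} 175:283--292, 1997.
\bibitem{FG}
M. Ferbus-Zanda \& S. Grigorieff. Kolmogorov complexity and set
theoretical representations of integers, I. arXiv:0801.0353, 2008.
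\bibitem{FSW}
J. Fox, B. Sudakov \& Y. Wigderson. Color-avoiding directed paths in
tournaments. arXiv:2512.10438, 2025.
\bibitem{GRS}
P. G\'acs, A. Romashchenko \& A. Shen. Inequalities for space-bounded
Kolmogorov complexity. arXiv:2010.10221v1, 2020.
\bibitem{GL}
W. T. Gowers \& J. Long. The length of an $s$-increasing sequence of
$r$-tuples. arXiv:1609.08688, 2016.
\bibitem{HRSV}
D. Hammer, A. Romashchenko, A. Shen \& N. Vereshchagin. Inequalities for
Shannon entropy and Kolmogorov complexity. {\em J. Comput. System Sci.}
60:442--464, 2000.
\bibitem{Loh}
P.-S. Loh. Directed paths: from Ramsey to Ruzsa and Szemer\'edi.
arXiv:1505.07312, 2015.
\bibitem{MT}
M. Madiman \& P. Tetali. Information inequalities for joint
distributions, with interpretations and applications. {\em IEEE Trans.
Inform. Theory} 56:2699--2713, 2010.
\bibitem{Shen}
A. Shen. Inequalities for entropies and dimensions. In {\em Unity of
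Logic and Computation (CiE 2023)}, 120--131, 2023.
\bibitem{Solovay}
R. Solovay. On random r.e.\ sets. In {\em Non-Classical Logics, Model
Theory and Computability}, North-Holland, 283--307, 1977.
\bibitem{Vaz}
V. Vazirani. {\em Approximation Algorithms}. Springer, 2001.
\end{thebibliography}
\end{document}
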